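# Near-Optimality of Galerkin Control and State Space Reduction for Time-Invariant Parabolic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear-quadratic optimal control problem, a Galerkin reduction of the state induces a reduced control space through the optimality condition. We compare this construction with the best possible reduction for normalized, coercive, time-invariant parabolic problems whose control and observation spaces have arbitrary dimension. Errors are measured in the worst case over all time horizons and all inputs or targets.

Suppose that the state space is infinite-dimensional and the control operator is compact. Then every stable linear model of order $n$ with $H^\infty$-error $\varepsilon$ is matched, with error $3\varepsilon$, by a Galerkin model of dimension $O(n\log^2(1/\varepsilon))$. One logarithm is necessary. Moreover, every $n$-dimensional control space that approximates the optimal controls within $\delta\le1/2$ is matched, with error $24\delta$, by a Galerkin model of dimension $O(n\log^6(1/(\beta\delta)))$. Here $\beta\le 1$ is the regularization parameter.

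Without these two assumptions, in particular for finite element models, both upper bounds hold with a higher power of the logarithm and the loss of an arbitrarily small power of $\varepsilon$ or $\beta\delta$. The results concern the existence of reduced spaces and not the cost of computing them.

**Keywords:** Linear-quadratic optimization, parabolic PDEs, Galerkin projection, control-space reduction, Kolmogorov widths, storage functions

## 1 Introduction

This paper concerns the best accuracy that Galerkin model order reduction (MOR) can reach for optimal control problems (OCPs) of the type

$$\min J(y,u):=\int_0^T\tfrac12|Cy(t)-y_d(t)|_Y^2+\tfrac\beta2|u(t)|_U^2\,\mathrm dt \tag{1a}$$

subject to

$$\partial_ty(t)+Ay(t)=Bu(t)\in V'\ \text{ in }(0,T),\qquad y(0)=0. \tag{1b}$$

The control space $U$ and the observation space $Y$ may both be infinite-dimensional. The precise setting is given in Sections 1.1 and 2.

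Kartmann and Volkwein [1] observed that projecting (1b) onto an $r$-dimensional space $V_r\subset V$ also reduces the control. The reduced adjoint $\bar p^r$ takes values in $V_r$, so the reduced optimal control satisfies

$$\bar u^r(t)=-\tfrac1\beta B^*\bar p^r(t)\in U_r:=B^*V_r. \tag{2}$$

As in variational discretization [2], restricting the control to $U_r$ adds no error to that of the state reduction. This does not say whether $U_r$ can be a *good* control space. A freely chosen control space, combined with the exact state equation, might be much smaller. Likewise, a reduced-order model (ROM) that is not of Galerkin type, such as a balanced truncation, might be much smaller than every Galerkin ROM of the same accuracy.

The usual quasi-optimality arguments do not settle this. They require $V_r$ to approximate the states or the adjoints, and both can be far less compressible than the map $u\mapsto Cy$. In addition, a Galerkin projection creates couplings that are absent from the full-order model (FOM). For $V=\mathbb R^2$, $A=I$, $B=(1,0)^\top$ and $C=(0,1)$, the transfer function is zero. Projection onto the span of $(1,1)^\top$ gives the transfer function $1/(2+2s)$. Thus, adding a basis vector for one input can spoil the accuracy for another.

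Our first main contribution is that these spurious couplings can be removed at polylogarithmic cost. Let $\dim V=\infty$ and let $B$ be compact. For *any* stable linear model of order $n$ with input-output error $\varepsilon$, we construct a Galerkin space of dimension $O(n\log^2(1/\varepsilon))$ with error $3\varepsilon$. This holds for each individual FOM, with constants independent of $\dim U$ and $\dim Y$.

Our second main contribution is a converse to (2). Up to polylogarithmic factors in the dimension, suitable Galerkin spaces compute the optimal controls as accurately as the best linear control space approximates them.

A priori estimates for proper orthogonal decomposition (POD) in optimal control use the optimal state and adjoint of one fixed problem [3]. Greedy reduced bases attain the rates of the Kolmogorov widths of a set of states [4]. Both results measure the compressibility of states. For finitely many inputs, fast approximability follows from the analyticity of the semigroup (cf. [5]), but the resulting bounds grow with $\dim U$.

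The compressibility of the input-output map is described by the Hankel singular values [6, 7]. The classical upper bounds use their tail sum, and hence need a nuclear Hankel operator [8]. The corresponding ROMs are in general not of Galerkin type. The same is true for recent interpolatory methods with infinite-dimensional inputs [9] and for balancing methods in optimal control [10]. Under generic rank conditions, a given ROM can be realized by a *Petrov*–Galerkin projection [11]. Galerkin projection is commonly regarded as giving up accuracy in exchange for stability (see, e.g., [12, Section 2.2]). We are not aware of an earlier bound on this loss for evolution problems that is independent of the numbers of inputs and outputs.

Our proofs use three known ideas. The first is Willems' available storage [13]. A storage operator $X$ is inherited by the Petrov–Galerkin ROM with test space $XV_r$, as in structure-preserving MOR [14, 15]. The second is to replace an artificial viscosity by mixing strongly dissipative modes into the basis, as proposed for flow problems in [16]. The third is the interpolation of analytic operator families [17]. The new ingredient is to take a short Krylov space *of the storage operator*, so that trial and test space almost coincide. The remaining defect is absorbed by a dissipation that grows geometrically along the Krylov chain.

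The results, all for time-invariant and coercive $A$, are as follows.

- If $\dim V=\infty$ and $B$ is compact, Galerkin ROMs match every stable linear model up to the factors $3$ in the error and $\log^2$ in the dimension (Theorem 6). This gives an a priori bound by a single Hankel singular value (Corollary 8). One logarithm cannot be removed (Theorem 9).
- For every FOM, including finite-dimensional ones, the best Galerkin error is governed by the numerical rank of the transfer function at individual frequencies. In this generality we lose an arbitrarily small power of the tolerance (Theorem 15).
- In the same two senses, the induced control spaces (2) are near-optimal among all control spaces, in the worst case over horizons and targets (Theorem 16). In particular, no algebraic convergence rate is lost (Corollary 17).

Section 2 introduces the models and the error measures. Section 3 realizes a given model by a Galerkin projection, and Section 4 starts from frequency-wise rank bounds. Section 5 treats the control spaces. Two standard arguments are deferred to Appendix A.

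### 1.1 Setting and notation

Let $U,Y,V,H$ be real separable Hilbert spaces, with a dense and compact embedding $V\subset H$. Finite dimensions are allowed. We complexify spaces and operators without comment, and inner products are linear in the first argument.

The operator norm is $|S|$, and $\sigma_{n+1}(S)$ is the distance from $S$ to the operators of rank at most $n$. Unmarked norms and inner products are those of $H$, $U$, $Y$ or $\mathbb R^n$. For an operator-valued function we put $|F|_\infty:=\sup_{\omega\in\mathbb R}|F(\mathrm i\omega)|$. If $F$ is bounded and analytic for $\operatorname{Re}s\ge0$, this is also its supremum over that half-plane. The constant $c$ may change from line to line.

**Table 1** – Notation table

| Symbol | Definition and reference |
|---|---|
| $a$, $M$ | form of $A$ and its continuity constant, (A1) |
| $\ell(\varepsilon)$ | $\log(4M/\varepsilon)$ |
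| $G$, $G_Z$ | transfer functions of the FOM and of its projection onto $Z$, (3) |
| $\mathsf d(U_n)$, $\mathsf e(V_r)$ | error of a control space and of a Galerkin ROM, (5) |
| $\hat G$ | transfer function of a stable model, (6) |
| $X$ | storage operator, Lemmas 4 and 12 |
| $\mathsf s_n$ | frequency-wise rank-$n$ error, (13) |

## 2 Reduced-order models (ROMs) and their errors

### 2.1 Full-order model (FOM)

The following assumptions are in force throughout.

**(A1)** $A\in\mathcal L(V,V')$ is time-independent. With $a(v,w):=\langle Av,w\rangle_{V',V}$ and some $M\ge1$, we have $|A|\le M$ and $|v|_H^2\le|v|_V^2\le a(v,v)$ for all $v\in V$.

**(A2)** $B\in\mathcal L(U,V')$ and $C\in\mathcal L(H,Y)$ satisfy $|B|,|C|\le1$.

We define $B^*\in\mathcal L(V,U)$ by $\langle u,B^*v\rangle=\langle Bu,v\rangle_{V',V}$. Where stated, we also assume:

**(A3)** $\dim V=\infty$ and $B$ is compact.

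**Remark 1.** For coercive $A$, the normalizations are achieved by rescaling time and the norms. A nonzero initial value can be absorbed into the target, as in [1, Section 3.1]. On a bounded Lipschitz domain, (A3) holds for distributed and for Neumann controls in $L^2$. It fails for a fixed finite element FOM.

Let $Z\subset V$ be a closed subspace and $\operatorname{Re}s\ge0$. We set $G_Z(s)u:=Cx$, where $x\in Z$ solves

$$s\langle x,v\rangle+a(x,v)=\langle u,B^*v\rangle\quad\text{for all }v\in Z. \tag{3}$$

The transfer function of the FOM is $G:=G_V$. Testing (3) with $x$, and its derivative with respect to $s$ with $\partial_sx$, yields

$$|x|_V\le|u|,\qquad |G_Z(s)|\le\min\{1,(2M/|s|)^{1/2}\},\qquad |G_Z'(s)|\le1. \tag{4}$$

### 2.2 Reduced-order model (ROM)

Let $\bar u$ solve (1), and let $\bar u^r$ solve the OCP in which (1b) is projected onto $V_r$. By [1, Lemma 3], $\bar u^r$ also solves the problem in which the control is further restricted to $U_r=B^*V_r$. For subspaces $U_n\subset U$ and $V_r\subset V$, define

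$$\mathsf d(U_n):=\sup\operatorname{dist}\big(\bar u,L^2(0,T;U_n)\big),\qquad \mathsf e(V_r):=\sup|\bar u-\bar u^r|_{L^2(0,T;U)}. \tag{5}$$

Both suprema run over all $T>0$ and all targets with $|y_d|_{L^2(0,T;Y)}\le1$. No method that returns controls with values in $U_n$ has a worst-case error below $\mathsf d(U_n)$. The following perturbation bound is standard; see Appendix A.

**Lemma 2.** *We have $\mathsf d(U_r)\le\mathsf e(V_r)\le\beta^{-1}|G-G_{V_r}|_\infty$. The second inequality remains true if both OCPs are posed over a closed convex subset of $L^2(0,T;U)$ containing $0$.*

A *stable model of order $n$* is a function

$$\hat G(s)=\hat C(s+\hat A)^{-1}\hat B, \tag{6}$$

where $\hat B\in\mathcal L(U,\mathbb R^n)$, $\hat C\in\mathcal L(\mathbb R^n,Y)$, and the eigenvalues of $\hat A\in\mathbb R^{n\times n}$ have positive real parts. It need not be related to the FOM by any projection.

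We will first pass to a finite-dimensional space. Its dimension will not matter, but its inverse inequality will.

**Lemma 3.** *For $\varepsilon\in(0,1]$ there is a finite-dimensional $Z\subset V$ with $|G-G_Z|_\infty\le\varepsilon$ and*

$$|v|_V\le\Lambda|v|_H\quad\text{for all }v\in Z, \tag{7}$$

*where $\Lambda=512M^2\varepsilon^{-5}$.*

*Proof.* Define the compact operator $S:H\to V$ by $a(v,Sf)=\langle v,f\rangle$ for $v\in V$. Let $Z$ be spanned by its left singular vectors with singular values at least $1/\Lambda$. Each $v\in Z$ equals $Sf$ with $|f|\le\Lambda|v|_V$. Hence $|v|_V^2\le\langle v,f\rangle\le\Lambda|v|_H|v|_V$, which is (7). Moreover, $\operatorname{dist}_V(Sf,Z)\le|f|/\Lambda$ for all $f\in H$.

Put $\omega_0:=8M/\varepsilon^2$. For $|\omega|\ge\omega_0$, the error bound follows from (4). For $|\omega|\le\omega_0$, let $x$ and $x_Z$ solve (3) with $s=\mathrm i\omega$ on $V$ and $Z$. Given $w\in Y$, let $p\in V$ solve $\mathrm i\omega\langle v,p\rangle+a(v,p)=\langle Cv,w\rangle$ for all $v\in V$. Then $|p|_V\le|w|$ and $p=S(C^*w+\mathrm i\omega p)$. Galerkin orthogonality gives

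$$|\langle C(x-x_Z),w\rangle|\le(M+\omega_0)\,2|u|\operatorname{dist}_V(p,Z)\le8\omega_0^2\Lambda^{-1}|u||w|=\varepsilon|u||w|.\qquad\square$$

We regard a finite-dimensional $Z$ as a Euclidean space with the inner product of $H$. On it, $A$ and $B$ denote the operators given by $\langle Ax,v\rangle=a(x,v)$ and $\langle Bu,v\rangle=\langle u,B^*v\rangle$ for $v\in Z$.

## 3 Galerkin realization of a given reduced model

### 3.1 Storage operators and Krylov chains

We start with a quantitative version of the bounded real lemma (cf. [13]), which is proved in Appendix A.

**Lemma 4.** *Let $Z\subset V$ be finite-dimensional. Let $\hat G$ be a stable model of order $n\ge0$ with $|G_Z-\hat G|_\infty\le\gamma$, where $\gamma\in(0,1]$. Then there is a non-negative quadratic form*

$$\Sigma(x,z)=\langle x,\psi\rangle+\langle z,\hat\psi\rangle,\qquad\psi:=Xx+X_{12}z,\quad\hat\psi:=X_{12}^*x+X_{22}z,$$

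*on $Z\times\mathbb R^n$, with $X$ and $X_{22}$ symmetric and $\gamma^2/8\le X\le5$, such that for all complex $x,z,u$*

$$2\operatorname{Re}\langle Bu-Ax,\psi\rangle+2\operatorname{Re}\langle\hat Bu-\hat Az,\hat\psi\rangle+|Cx-\hat Cz|^2\le\tfrac54\gamma^2|u|^2. \tag{8}$$

Inequality (8) is inherited by the Galerkin projection onto any $X$-invariant subspace containing $\operatorname{range}X_{12}$. In general, the only such subspace is $Z$. We therefore use truncated Krylov spaces.

Let $0<X\le5$ be symmetric and $0<h\le1/10$. Decompose $Z=\bigoplus_iZ_i$ into spectral subspaces, called *windows*, such that $b_i\le X\le(1+h)b_i$ on $Z_i$. For a subspace $W\subset Z$ and $m\in\mathbb N$, set

$$\mathcal K_{ij}:=\operatorname{span}\{X^k\Pi_{Z_i}w:\ w\in W,\ 0\le k\le j\},\qquad F_{ij}:=\mathcal K_{ij}\ominus\mathcal K_{i,j-1}.$$

Here $\Pi$ denotes orthogonal projection and $\mathcal K_{i,-1}=\{0\}$. We call $\mathcal K_i:=\mathcal K_{im}=\bigoplus_{j=0}^mF_{ij}$ a *chain*. Note that $\dim\mathcal K_i\le(m+1)\dim W$ and $W\subset\bigoplus_iF_{i0}$.

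**Lemma 5.** *Let $\mu>0$. Let $D$ be a symmetric operator on $\mathcal K_i$ that leaves each $F_{ij}$ invariant and satisfies $\mu4^j\le D\le2\mu4^j$ there. For $x\in\mathcal K_i$, put $\chi:=\Pi_{\mathcal K_i}Xx$ and $\rho:=Xx-\chi$. Then*

$$|D^{1/2}(\chi-b_ix)|\le5hb_i|D^{1/2}x|,\qquad|\rho|^2\le\frac{b_i\langle Dx,x\rangle}{\mu4^m}. \tag{9}$$

*Proof.* The operator $X$ is symmetric and maps $\mathcal K_{ij}$ into $\mathcal K_{i,j+1}$. Hence the compression of $X-b_i$ to $\mathcal K_i$ is block tridiagonal, and each block has norm at most $hb_i$. After conjugation by $D^{1/2}$, the norms of the three block diagonals sum to at most $\sqrt2(2+1+\frac12)hb_i\le5hb_i$.

Only the component $x_m\in F_{im}$ of $x$ contributes to $\rho$. Thus $|\rho|=|(I-\Pi_{\mathcal K_i})(X-b_i)x_m|\le hb_i|x_m|$. Since $h^2b_i\le1$, the second bound follows. $\square$

### 3.2 Upper bound

**Theorem 6** (Galerkin realization)**.** *Assume (A1)–(A3). Let $\hat G$ be a stable model of order $n$ with $|G-\hat G|_\infty\le\varepsilon$, where $\varepsilon\in(0,1]$. Then there is a subspace $V_r\subset V$ with*

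$$r=\dim V_r\le c\,n\,\ell(\varepsilon)^2,\qquad|G-G_{V_r}|_\infty\le3\varepsilon.$$

*The constant $c$ is absolute.*

*Proof.* For $\varepsilon\ge1/3$ take $V_r=\{0\}$. Let $\varepsilon<1/3$.

*Step 1: a damped Galerkin model.* Take $Z$ and $\Lambda$ from Lemma 3 with tolerance $\varepsilon/4$. Apply Lemma 4 with $\gamma=5\varepsilon/4$, so that $\frac54\gamma^2\le2\varepsilon^2$. For $h=1/10$, the spectrum of $X$ is covered by at most $c\,\ell(\varepsilon)$ windows. Put $\mu:=\varepsilon^2/120$, and choose $m\le c\,\ell(\varepsilon)$ with

$$4M^2\Lambda^2/(\mu4^m)\le\varepsilon^2/8.$$

Build the chains for $W:=\operatorname{range}X_{12}$. Their sum $Z_0:=\bigoplus_i\mathcal K_i$ has dimension at most $cn\,\ell(\varepsilon)^2$. Define $D$ on $Z_0$ by $D:=\mu4^j$ on $F_{ij}$. Let $G_D(s)u:=Cx$, where $x\in Z_0$ solves

$$s\langle x,v\rangle+a(x,v)+\langle Dx,v\rangle=\langle u,B^*v\rangle\quad\text{for all }v\in Z_0. \tag{10}$$

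As in (4), we have $|x|_V\le|u|$ and $|G_D'(s)|\le1$ for $\operatorname{Re}s\ge0$.

*Step 2: its error.* Let $\operatorname{Re}s=\mu$, let $x=\sum_ix_i$ with $x_i\in\mathcal K_i$ solve (10), and let $z:=(s+\hat A)^{-1}\hat Bu$. Put

$$\chi:=\Pi_{Z_0}Xx,\qquad\rho:=Xx-\chi,\qquad\mathcal D:=\sum_ib_i\langle Dx_i,x_i\rangle.$$

We test (10) with $\psi-\rho=\chi+X_{12}z\in Z_0$ and insert the result into (8). Since $\rho\perp x$, this gives

$$2\mu\Sigma(x,z)+2\operatorname{Re}\big[\langle Dx,\chi\rangle+\langle Dx,X_{12}z\rangle+\langle Bu-Ax,\rho\rangle\big]+|Cx-\hat Cz|^2\le2\varepsilon^2|u|^2. \tag{11}$$

We bound the three terms in the bracket. By (9), $2\operatorname{Re}\langle Dx,\chi\rangle\ge\mathcal D$.

Next, $D=\mu$ on $W$, so $\langle Dx,X_{12}z\rangle=\mu\langle x,\psi\rangle-\mu\langle Xx,x\rangle$. The Cauchy–Schwarz inequality for $\Sigma$ gives $2|\langle x,\psi\rangle|\le\Sigma(x,z)+\langle Xx,x\rangle$. Since $\langle Xx,x\rangle\le5|u|^2$,

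$$2\operatorname{Re}\langle Dx,X_{12}z\rangle\ge-\mu\Sigma(x,z)-15\mu|u|^2=-\mu\Sigma(x,z)-\tfrac18\varepsilon^2|u|^2.$$

Finally, (7), (9) and the choice of $m$ give

$$2|\langle Bu-Ax,\rho\rangle|\le4M\Lambda|u||\rho|\le\mathcal D+\tfrac18\varepsilon^2|u|^2.$$

Thus (11) implies $|G_D(s)-\hat G(s)|\le\frac32\varepsilon$ for $\operatorname{Re}s=\mu$. On this line we also have $|G(s)-\hat G(s)|\le\varepsilon$. Both $G$ and $G_D$ are Lipschitz continuous with constant one, and so

$$|G-G_D|_\infty\le\tfrac52\varepsilon+2\mu<3\varepsilon. \tag{12}$$

*Step 3: removal of the damping.* Let $v_1,\dots,v_r$ be an orthonormal basis of $Z_0$ with $Dv_j=d_jv_j$. Fix an orthonormal basis of $V$. For $k\in\mathbb N$, choose successively $e_1^k,\dots,e_r^k\in V$ such that

- $a(e_j^k,e_j^k)=1$;
- $e_j^k$ is $V$-orthogonal to the first $k$ members of the fixed basis;
- $a(e_j^k,w)=a(w,e_j^k)=0$ for all $w\in Z_0+\operatorname{span}(e_1^k,\dots,e_{j-1}^k)$.

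This is possible because $\dim V=\infty$. As $k\to\infty$, we have $e_j^k\rightharpoonup0$ in $V$. Compactness gives $|e_j^k|_H\to0$ and $B^*e_j^k\to0$.

Let $V_r^k$ be spanned by the vectors $v_j+d_j^{1/2}e_j^k$. In this basis, the Galerkin stiffness matrix is exactly that of (10), including $D$. The mass matrix and the input and output operators converge to those of (10). Hence $G_{V_r^k}\to G_D$ locally uniformly on the imaginary axis. By the uniform decay in (4), the convergence is uniform. In view of (12), $V_r:=V_r^k$ has the required properties for large $k$. $\square$

**Remark 7.** Only Step 3 uses (A3). For every FOM, the damped model (10) satisfies the bounds of Theorem 6. It differs from a Galerkin ROM by an explicit diagonal matrix, and (2) holds for it as well. The constant $M$ enters the dimension only logarithmically, which is relevant for strong convection.

Let $\mathcal H$ be the Hankel operator of the FOM, which maps inputs on $(-\infty,0)$ to outputs on $(0,\infty)$. Every stable model of order $n$ has error at least $\sigma_{n+1}(\mathcal H)$. Galerkin ROMs attain this bound up to logarithms, even when the tail sum in [6, 8] is infinite.

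**Corollary 8.** *Assume (A1)–(A3), and let $\sigma_{n+1}(\mathcal H)\le\sigma$ with $\sigma\in(0,1]$. Then there is $V_r\subset V$ with $r\le cn\,\ell(\sigma)^2$ and $|G-G_{V_r}|_\infty\le c\,\sigma\,\ell(\sigma)$. The constant $c$ is absolute.*

*Proof.* We use Glover's theorem [6]: a real stable system of finite order has a real stable approximant of order at most $n$ whose error in the Hankel norm equals the $(n+1)$st Hankel singular value.

Apply it to $G_Z$, with $Z$ from Lemma 3 for the tolerance $\sigma$. We obtain $\hat G$ such that $F:=G_Z-\hat G$ has Hankel norm at most $2\sigma$. Testing the Hankel operator with exponentials gives $|F'(s)|\le\sigma/\operatorname{Re}s$ for $\operatorname{Re}s>0$.

Put $\omega_0:=8M/\sigma^2$, $\tau:=\sigma/(1+\omega_0^2)$ and $\phi(s):=(s+\tau)/(1+\tau s)$. The map $\phi$ sends the closed right half-plane into the disc with diameter $[\tau,1/\tau]$. In the metric $|\mathrm ds|/\operatorname{Re}s$, this disc has diameter $2\log(1/\tau)$. Hence

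$$|F\circ\phi-F(1/\tau)|_\infty\le2\sigma\log(1/\tau).$$

For $|\omega|\le\omega_0$ we have $|\phi(\mathrm i\omega)-\mathrm i\omega|\le\sigma$. Since $|\phi(\mathrm i\omega)|$ increases with $|\omega|$, it is at least $\omega_0/2$ for $|\omega|\ge\omega_0$. So (4) gives $|G_Z-G_Z\circ\phi|_\infty\le2\sigma$ and $|G_Z(1/\tau)|\le\sigma$.

Therefore $\hat G\circ\phi-\hat G(1/\tau)$, a stable model of order at most $n$, approximates $G$ within $4\sigma+2\sigma\log(1/\tau)\le c\,\sigma\,\ell(\sigma)$. Apply Theorem 6, or take $V_r=\{0\}$ if this tolerance exceeds one. $\square$

### 3.3 Lower bound

A constant factor in the dimension is not enough, even for symmetric $A$.

**Theorem 9.** *Let $n\ge1$, $K\ge1$ and $0<\varepsilon\le1/(8K)$. There is a FOM that satisfies (A1)–(A3) with $M=1$, that has a stable model of order at most $2n$ with error at most $\varepsilon$, and for which*

$$|G-G_{V_r}|_\infty\le K\varepsilon\quad\Longrightarrow\quad r\ge\frac{n\log(1/\varepsilon)}{2\log(1+16K)}.$$

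*Proof.* Put $q:=1+16K$ and $L:=1+\lfloor\log_q(1/\varepsilon)\rfloor$. On $(\mathbb R^n)^L$ let

$$\Theta:=\operatorname{diag}(q^{-j}I_n)_{j=0}^{L-1},\qquad w:=L^{-1/2}(I_n,\dots,I_n)^\top,$$

and define

$$A:=I,\qquad B:=2^{-1/2}\begin{pmatrix}\Theta&w\end{pmatrix},\qquad C:=2^{-1/2}\begin{pmatrix}\varepsilon\Theta^{-1}\\w^\top\end{pmatrix}.$$

To obtain (A3), add an infinite-dimensional orthogonal summand that is neither controlled nor observed, and on which $a$ is the inner product of $V$.

We have $G(s)=CB/(1+s)$, and the upper left block of $CB$ is $\frac\varepsilon2I$. Setting this block to zero leaves a matrix of rank at most $2n$. This gives the stable model.

For any $V_r$ we have $G_{V_r}(0)=CPB$, where $P$ is the compression to $(\mathbb R^n)^L$ of the $V$-orthogonal projection onto $V_r$. The matrix $P$ is symmetric with $\operatorname{tr}P\le r$.

Suppose that $|C(I-P)B|\le K\varepsilon$. The upper left block gives $|\Theta^{-1}(I-P)\Theta|\le2K$. By symmetry, the $n\times n$ blocks of $P$ then satisfy $|P_{ij}|\le2Kq^{-|i-j|}$ for $i\ne j$. The lower right block gives $w^\top Pw\ge\frac34I_n$. Hence

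$$\frac{3n}4\le\frac1L\sum_{i,j}\operatorname{tr}P_{ij}\le\frac rL+\frac{4Kn}{q-1}=\frac rL+\frac n4,$$

so $r\ge nL/2$. $\square$

## 4 Galerkin spaces from frequency-wise rank bounds

We now assume only that the transfer function is close to rank $n$ at each frequency separately. Set

$$\mathsf s_n:=\sup_{\omega\in\mathbb R}\sigma_{n+1}(G(\mathrm i\omega)). \tag{13}$$

Every stable model of order $n$ has error at least $\mathsf s_n$. In this section, constants may depend on $M$ and, where it occurs, on $\theta$.

### 4.1 Construction of a reduced input space

**Lemma 10.** *Let $\varepsilon\in(0,1]$ and $\omega_0:=8M/\varepsilon^2$. There is a set $\Omega\subset[-\omega_0,\omega_0]$ with at most $c\,\ell(\varepsilon)^2$ points such that*

$$|F|_\infty\le2\max\Big\{\varepsilon,\ \max_{\omega\in\Omega}|F(\mathrm i\omega)|\Big\}$$

*for every $F=(G_{Z}-G_{\tilde Z})\Pi$, where $Z,\tilde Z\subset V$ are closed subspaces and $\Pi$ is an orthogonal projection in $U$.*

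*Proof.* Let $\operatorname{Re}s\ge-(1+|\operatorname{Im}s|)/(4M)$ and $b:=s|x|_H^2+a(x,x)$. Imaginary parts give $|\operatorname{Im}s||x|_H^2\le|b|+M|x|_V^2$. Real parts then give $|x|_V^2\le\frac54|b|+\frac12|x|_V^2$. By the Lax–Milgram lemma, every $G_Z$ is analytic and bounded by $3$ in this region.

The region contains $\mathrm i\sinh t$ whenever $|\operatorname{Im}t|\le t_0:=\arctan(1/(4M))$. So $f(t):=F(\mathrm i\sinh t)$ is analytic and bounded by $6$ on this strip.

Suppose that $N:=|F|_\infty>2\varepsilon$. By (4), the value $N$ is attained at a real $t$ with $|\sinh t|\le\omega_0$. Put $t_1:=t_0/\log(6/\varepsilon)$. For $|\operatorname{Im}t|\le t_1$, the three lines theorem gives

$$|f(t)|\le N(6/N)^{t_1/t_0}\le3N.$$

Cauchy's estimate yields $|f'|\le3N/t_1$ on the real line. Take a grid of spacing at most $t_1/3$ on $\{t\in\mathbb R:|\sinh t|\le\omega_0\}$, including the end points. It contains a point with $|f|\ge N/2$. Its image under $\sinh$ is the required set. $\square$

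**Lemma 11.** *Let $\mathsf s_n\le\varepsilon$ with $\varepsilon\in(0,1]$, and put $\nu:=\varepsilon^3/(9M)$. There are an orthogonal projection $\Pi$ in $U$ and a subspace $W\subset V$ with $\dim W\le cn\,\ell(\varepsilon)^4$ such that*

*a) $|G(I-\Pi)|_\infty\le2\varepsilon$;*

*b) $|(G-G_{V_r})\Pi|_\infty\le2\varepsilon$ for every finite-dimensional $V_r\subset V$ with*

$$\operatorname{dist}_V(w,V_r)\le\nu|w|_V\quad\text{for all }w\in W. \tag{14}$$

*Proof.* For each $\omega\in\Omega$, take the real and imaginary parts of the $n$ leading right singular vectors of the compact operator $G(\mathrm i\omega)$. Let $\Pi$ project onto the span of all these vectors. Then $|G(\mathrm i\omega)(I-\Pi)|\le\varepsilon$ on $\Omega$, and Lemma 10 gives a).

Let $W$ be spanned by the real and imaginary parts of $(\mathrm i\omega+A)^{-1}Bu$ for $\omega\in\Omega$ and $u\in\operatorname{range}\Pi$. Céa's lemma, (4) and (14) give

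$$|(G-G_{V_r})(\mathrm i\omega)\Pi|\le(M+\omega_0)\nu\le\varepsilon\quad\text{for }\omega\in\Omega.$$

Lemma 10 gives b). $\square$

### 4.2 Completion of a reduced space

The Galerkin ROM on $W$ is accurate for inputs in $\operatorname{range}\Pi$. It may have a large spurious response to the other inputs. We now remove this response without using (A3). The vectors $e_j^k$ from the proof of Theorem 6 are no longer available, and their substitutes will also change the mass, input and output operators.

Throughout this subsection, $Z\subset V$ is finite-dimensional and satisfies (7) with some $\Lambda\ge1$, and

$$|G_Z|_\infty\le\gamma,\qquad\gamma\in(0,\tfrac12].$$

We fix $\theta\in(0,1)$ and put $\kappa:=(2\gamma)^{1-\theta/2}\ge\gamma$ and $\varphi:=\theta/(4M)$. First, we give the storage operator an angular margin.

**Lemma 12.** *There is a real symmetric operator $X$ on $Z$ with $\gamma^2/8\le X\le5$ such that, for all complex $x\ne0$,*

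$$2\operatorname{Re}\langle Ax,Xx\rangle\ge|Cx|^2+\kappa^{-2}|B^*Xx|^2,\qquad|\arg\langle Ax,Xx\rangle|\le\tfrac\pi2-2\varphi. \tag{15}$$

*Proof.* Let $X_0$ be the operator from Lemma 4 for $n=0$. Maximizing over $u$ in (8) gives

$$2\operatorname{Re}\langle Ax,X_0x\rangle\ge|Cx|^2+(2\gamma)^{-2}|B^*X_0x|^2. \tag{16}$$

For complex $0\ne\xi\in Z$, $u\in U$ and $w\in Y$, consider

$$f_0(\zeta):=\langle X_0^{\zeta/2}AX_0^{-\zeta/2}\xi,\xi\rangle,$$

$$f(\zeta):=2f_0(\zeta)-2(2\gamma)^{-\zeta}\langle X_0^{\zeta/2}Bu,\xi\rangle-2\langle CX_0^{-\zeta/2}\xi,w\rangle+|u|^2+|w|^2.$$

Both functions are analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. With $x:=X_0^{-\zeta/2}\xi$, we have $(X_0^{\zeta/2})^*\xi=X_0^{\operatorname{Re}\zeta}x$.

On $\operatorname{Re}\zeta=1$, inequality (16) shows that $\operatorname{Re}f\ge0$. On $\operatorname{Re}\zeta=0$, the same follows from $2\operatorname{Re}a(x,x)\ge|Cx|^2+|B^*x|^2$. The maximum principle gives $\operatorname{Re}f(1-\theta/2)\ge0$. Minimizing over $u$ and $w$ proves the first claim for $X:=X_0^{1-\theta/2}$.

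Similarly, $\operatorname{Re}f_0>0$ for $0\le\operatorname{Re}\zeta<1$. So $\arg f_0$ is harmonic and bounded by $\pi/2$. On $\operatorname{Re}\zeta=0$, (A1) gives $|\arg f_0|\le\arccos(1/M)\le\pi/2-1/M$. The maximum principle yields $|\arg f_0(\zeta)|\le\pi/2-(1-\operatorname{Re}\zeta)/M$, which proves the second claim. $\square$

Next, a large spectral subspace of $X$ supplies many vectors whose input and output gains have a small product.

**Lemma 13.** *Let $b>0$, $K\ge1$ and $L:=\lceil\log_2(16M\Lambda^2)\rceil$. Let $E$ be an $X$-invariant subspace on which $b\le X\le Kb$. Then there are $\lambda_*>0$ and a subspace $\mathcal E\subset Z$ with $\dim\mathcal E\ge L^{-2}\dim E$ such that*

$$\lambda_*|e|^2\le a(e,e)\le2\lambda_*|e|^2,\qquad|Ce|^2\le\Gamma b'a(e,e),\qquad|B^*e|^2\le\frac{\Gamma\kappa^2}{b'}a(e,e) \tag{17}$$

*for all real $e\in\mathcal E$ and all $b'\in[b,Kb]$. Here $\Gamma:=144M^2L^4K$.*

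*Proof.* For $\lambda>0$ let $R_\lambda:=(\lambda+A)^{-1}$ on $Z$, and let $x\in E$. Test $(\lambda+A)v=x$ with $Xv$, and test $(\lambda+A^*)Xv=x$ with $v$. By (15) and Young's inequality,

$$|CR_\lambda x|^2\le\frac{\langle Xx,x\rangle}{2\lambda}\le\frac{Kb}\lambda|x|^2,\qquad|B^*R_\lambda^*x|^2\le\frac{\kappa^2\langle X^{-1}x,x\rangle}{2\lambda}\le\frac{\kappa^2}{b\lambda}|x|^2. \tag{18}$$

*Choice of a scale.* Put $Q_\lambda:=2\lambda R_{2\lambda}-\lambda R_\lambda=\lambda AR_\lambda R_{2\lambda}$ and $\lambda_j:=2^{j-2}$. Then

$$\sum_{j=0}^{L-1}Q_{\lambda_j}=I-AR_{\lambda_L}-\lambda_0R_{\lambda_0}.$$

The last two operators have norm at most $1/4$, because $A$ has norm at most $M\Lambda^2$ on $Z$. Hence $\sum_j\langle Q_{\lambda_j}x,x\rangle\ge\frac12|x|^2$.

For each $j$, split $E$ spectrally according to whether the quadratic form of $Q_{\lambda_j}$ is below $1/(2L)$ or not. The $L$ lower subspaces have trivial intersection, so their codimensions sum to at least $\dim E$. Therefore there are $\lambda=\lambda_j$ and $E_1\subset E$ with

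$$\dim E_1\ge\frac{\dim E}{L},\qquad\langle Q_\lambda x,x\rangle\ge\frac{|x|^2}{2L}\quad\text{for }x\in E_1.$$

*Choice of the vectors.* Put $\eta:=b/(6L\kappa)^2$. For $x\in E_1$ define

$$e:=\lambda(\lambda+A+\eta BB^*)^{-1}x=\lambda R_\lambda x-\eta R_\lambda BB^*e.$$

Testing the equation for $e$ with $e$ gives $\eta|B^*e|^2\le\lambda|x|^2/4$. Together with (18) and $|CR_\lambda B|=|G_Z(\lambda)|\le\kappa$, this yields

$$|Ce|^2\le4Kb\,\lambda|x|^2,\qquad|B^*e|^2\le9L^2\kappa^2b^{-1}\lambda|x|^2. \tag{19}$$

It remains to bound $\lambda|x|^2$ by $a(e,e)$. Let $g:=A^*R_{2\lambda}^*x$. Then $R_\lambda^*g=(2R_{2\lambda}^*-R_\lambda^*)x$, and (18) gives $|B^*R_\lambda^*g|\le3\kappa(b\lambda)^{-1/2}|x|$. Hence

$$\langle e,g\rangle=\langle Q_\lambda x,x\rangle-\eta\langle B^*e,B^*R_\lambda^*g\rangle\ge\Big(\frac1{2L}-\frac{3\kappa}2\sqrt{\frac\eta b}\Big)|x|^2=\frac{|x|^2}{4L}.$$

On the other hand, $\langle e,g\rangle=a(e,R_{2\lambda}^*x)\le M|e|_V\lambda^{-1/2}|x|$. Thus $\lambda|x|^2\le16M^2L^2a(e,e)$, and (19) gives the last two bounds in (17).

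The map $x\mapsto e$ is injective. On its image, the eigenvalues of the symmetric part of $a$ lie in $[1,M\Lambda^2]$, which is covered by $L$ dyadic intervals. Let $\mathcal E$ be the spectral subspace of the interval containing the most eigenvalues. $\square$

**Lemma 14** (Completion)**.** *Let $W\subset Z$, $\nu\in(0,1]$, $q:=\lceil4/\theta\rceil$ and $\ell_*:=\log(4M\Lambda/(\gamma\nu))$. Then there is $V_r\subset Z$ that satisfies (14) and*

$$r\le c\,\ell_*^{2q+2}\dim W,\qquad|G_{V_r}|_\infty\le c\,\ell_*^4\gamma^{1-\theta}.$$

*Proof.* We may assume $W\ne\{0\}$.

*Step 1: small and large spectral subspaces.* Split $[\gamma^2/8,8)$ into $q$ intervals of the form $[b,Kb)$, where

$$K:=(64/\gamma^2)^{1/q}\le c\gamma^{-\theta/2}.$$

Let $E^1,\dots,E^q$ be the corresponding spectral subspaces of $X$, and let $\mathcal E^1,\dots,\mathcal E^q$ be given by Lemma 13.

Subdivide the $E^k$ into windows with $h:=\frac15\sin\varphi$, taking each $b_i$ in the corresponding interval $[b,Kb)$. This gives $N_w\le c\ell_*$ windows in total. Put $\mu:=\nu^2$, choose $m\le c\ell_*$ with $\Lambda^2\le\gamma^2\mu4^m$, and build the chains for $W$. Their total dimension is at most $N_0:=N_w(m+1)\dim W$.

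Let $N_{l+1}:=10(q+1)L^2N_l$. One of the $q+1$ intervals $(N_l,N_{l+1}]$, $0\le l\le q$, contains none of the $q$ numbers $\dim E^k$. Fix such an $l$. Call $E^k$ *small* if $\dim E^k\le N_l$, and *large* otherwise.

Let $Z_0$ be the sum of all small $E^k$ and of the chains inside the large $E^k$. Then $W\subset Z_0$ and

$$\dim Z_0\le(q+1)N_l\le c\,\ell_*^{2q+2}\dim W,\qquad\dim\mathcal E^k>10\dim Z_0\ \text{ for large }E^k. \tag{20}$$

From now on, $i$ runs over the windows inside the large subspaces.

*Step 2: the Galerkin space.* Take an orthonormal basis of each $F_{ij}$. For each basis vector $v\in F_{ij}\subset E^k$, choose successively $e_v\in\mathcal E^k$ with $a(e_v,e_v)=1$ and

$$\langle e_v,w\rangle=a(e_v,w)=a(w,e_v)=\langle Ce_v,Cw\rangle=\langle B^*e_v,B^*w\rangle=0.$$

Here $w$ ranges over $Z_0$ and the vectors chosen before. These are at most $10\dim Z_0$ linear conditions, so the choice is possible by (20).

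Define linear maps on $Z_0$ by

$$\Phi v:=(\mu4^j)^{1/2}e_v,\qquad Dv:=\mu4^jv,\qquad D_1v:=\mu4^j|e_v|^2v$$

for these basis vectors, and by zero on the small subspaces. Then $a(\Phi x,\Phi v)=\langle Dx,v\rangle$ and $\langle\Phi x,\Phi v\rangle=\langle D_1x,v\rangle$. By the first bound in (17), Lemma 5 applies on each chain to $D$ and, with a different $\mu$, to $D_1$.

Set $V_r:=(I+\Phi)Z_0$. For $w\in W$ we have $|\Phi w|_V^2\le\langle Dw,w\rangle\le\nu^2|w|^2$. This proves (14).

*Step 3: the transfer function.* All data are real, so it suffices to treat $s=\mathrm i\omega$ with $\omega\ge0$. The Galerkin solution on $V_r$ is $x+\Phi x$, where $x\in Z_0$ solves

$$\mathrm i\omega\langle x+D_1x,v\rangle+a(x,v)+\langle Dx,v\rangle=\langle u,B^*v+B^*\Phi v\rangle\quad\text{for all }v\in Z_0. \tag{21}$$

We have $|x|_V^2\le\operatorname{Re}a(x+\Phi x,x+\Phi x)\le|u|^2$. Let $x_i$ be the component of $x$ in $\mathcal K_i$, and put

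$$\chi:=\Pi_{Z_0}Xx,\quad\rho:=Xx-\chi,\quad\mathcal D:=\sum_ib_i\langle Dx_i,x_i\rangle,\quad\mathcal N^2:=\operatorname{Re}\langle Ax,Xx\rangle+\mathcal D.$$

The small subspaces are $X$-invariant and do not contribute to $\rho$. Hence (7), (9) and the choice of $m$ give $|\rho|_V\le\gamma\mathcal N$. Testing (21) with $\chi$ yields

$$\mathrm i\omega\big(\langle x,Xx\rangle+\langle D_1x,\chi\rangle\big)+\langle Ax,Xx\rangle+\langle Dx,\chi\rangle=\langle u,B^*Xx+B^*\Phi\chi\rangle+\langle Ax-Bu,\rho\rangle. \tag{22}$$

Multiply (22) by $\mathrm e^{-\mathrm i\varphi}$ and take real parts. The three terms on the left behave as follows.

- By (9) and $5h=\sin\varphi$, the expression in parentheses lies in the sector $|\arg|\le\varphi$. So the first term contributes a non-negative amount.
- By (15), the second term contributes at least $\sin\varphi\,|\langle Ax,Xx\rangle|$.
- By (9), $|\langle Dx,\chi\rangle-\mathcal D|\le\mathcal D\sin\varphi$. So the third term contributes at least $(\cos\varphi-\sin\varphi)\mathcal D\ge\mathcal D\sin\varphi$.

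Together they contribute at least $\mathcal N^2\sin\varphi$.

For the right-hand side, (15) gives $|B^*Xx|\le\sqrt2\kappa\mathcal N$. The vectors $B^*e_v$ are mutually orthogonal. Writing $\chi_i$ for the component of $\chi$ in $\mathcal K_i$, we obtain from (17) and (9) that

$$|B^*\Phi\chi|^2\le\Gamma\kappa^2\sum_ib_i^{-1}\langle D\chi_i,\chi_i\rangle\le4\Gamma\kappa^2\mathcal D.$$

The last term in (22) has modulus at most $2M\gamma|u|\mathcal N$. Altogether, $\mathcal N\le c\,\Gamma^{1/2}\kappa|u|$.

Finally, $|Cx|^2\le2\mathcal N^2$ by (15). The vectors $Ce_v$ are mutually orthogonal, so $|C\Phi x|^2\le\Gamma\mathcal D$ by (17). Hence

$$|C(x+\Phi x)|\le c\,\Gamma\kappa|u|\le c\,\ell_*^4\gamma^{1-\theta}|u|.\qquad\square$$

### 4.3 Error bound

**Theorem 15** (Frequency-wise rank determines the Galerkin error)**.** *Assume (A1) and (A2), and let $\mathsf s_n\le\varepsilon$ with $\varepsilon\in(0,1]$. This holds in particular if some stable model of order $n$ has error at most $\varepsilon$.*

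*a) Under (A3), there is $V_r\subset V$ with*

$$r\le cn\,\ell(\varepsilon)^6,\qquad|G-G_{V_r}|_\infty\le12\varepsilon,$$

*where $c$ depends only on $M$.*

*b) In general, for every $\theta\in(0,1)$ there is $V_r\subset V$ with*

$$r\le cn\,\ell(\varepsilon)^p,\qquad|G-G_{V_r}|_\infty\le c\,\varepsilon^{1-\theta},$$

*where $p$ depends only on $\theta$, and $c$ only on $M$ and $\theta$.*

*Proof.* For $\varepsilon>1/8$ take $V_r=\{0\}$. Let $\varepsilon\le1/8$.

a) By Lemma 11, $G_W\Pi$ is a stable model of order at most $cn\,\ell(\varepsilon)^4$ with error at most $4\varepsilon$. Apply Theorem 6.

b) Take $Z$ from Lemma 3. Then $\sigma_{n+1}(G_Z(\mathrm i\omega))\le2\varepsilon$ for all $\omega$. Apply Lemma 11, with tolerance $2\varepsilon$, to the FOM with state space $Z$. This gives $\Pi$, $W\subset Z$ and $\nu$.

Next, apply Lemma 14 with $B(I-\Pi)$ in place of $B$, with $\gamma=4\varepsilon$, and with $\theta/2$ in place of $\theta$. Here $\ell_*\le c\,\ell(\varepsilon)$, so the dimension bound holds. The four terms in

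$$G-G_{V_r}=(G-G_Z)+(G_Z-G_{V_r})\Pi+G_Z(I-\Pi)-G_{V_r}(I-\Pi)$$

are bounded by $\varepsilon$, $4\varepsilon$, $4\varepsilon$ and $c\,\ell(\varepsilon)^4\varepsilon^{1-\theta/2}$. Their sum is at most $c\,\varepsilon^{1-\theta}$. $\square$

## 5 Near-optimality of the induced control spaces

By Lemma 2, a Galerkin space with control error $\delta$ induces a control space of no larger dimension with error at most $\delta$. We can now prove the converse.

**Theorem 16** (Near-optimal control-space reduction)**.** *Assume (A1) and (A2), and let $\beta\in(0,1]$ and $\delta\in(0,\frac12]$. Let $U_n\subset U$ be any $n$-dimensional subspace with $\mathsf d(U_n)\le\delta$.*

*a) Under (A3), there is $V_r\subset V$ with*

$$\dim U_r\le r\le cn\,\ell(\beta\delta)^6,\qquad\mathsf d(U_r)\le\mathsf e(V_r)\le24\,\delta,$$

*where $c$ depends only on $M$.*

*b) In general, for every $\theta\in(0,1)$ there is $V_r\subset V$ with*

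$$\dim U_r\le r\le cn\,\ell(\beta\delta)^p,\qquad\mathsf d(U_r)\le\mathsf e(V_r)\le c\,(\beta\delta)^{-\theta}\delta,$$

*where $p$ depends only on $\theta$, and $c$ only on $M$ and $\theta$.*

*Proof.* Let $\mathcal G:L^2(\mathbb R;U)\to L^2(\mathbb R;Y)$ be the Fourier multiplier with symbol $G(\mathrm i\omega)$. By causality and time invariance, the input-output operator of (1b) on the interval $(-T,T)$ is

$$\mathcal G_T=\mathbf 1_{(-T,T)}\,\mathcal G\,\mathbf 1_{(-T,T)}.$$

The optimal control is $(\beta+\mathcal G_T^*\mathcal G_T)^{-1}\mathcal G_T^*y_d$. As $T\to\infty$, both $\mathcal G_T$ and $\mathcal G_T^*$ converge strongly, and the inverses are bounded by $1/\beta$. So the solution operators converge strongly to $\mathcal G^*(\beta+\mathcal G\mathcal G^*)^{-1}$.

Let $\Pi$ be the orthogonal projection onto $U_n$, and write $G$ for $G(\mathrm i\omega)$. The assumption $\mathsf d(U_n)\le\delta$ and the continuity of the symbol show that

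$$E:=(I-\Pi)G^*(\beta+GG^*)^{-1}$$

satisfies $|E|\le\delta$ for every $\omega$. For $w$ in the kernel of $\Pi G^*$, we have

$$G^*w=\beta Ew+EGG^*w.$$

Since $|EG|\le1/2$, it follows that $|G^*w|\le2\beta\delta|w|$. This kernel has codimension at most $n$. Therefore

$$\mathsf s_n\le2\beta\delta. \tag{23}$$

Apply Theorem 15 with $\varepsilon=2\beta\delta$, and then Lemma 2. $\square$

The factor $\beta$ in (23) cancels the factor $1/\beta$ in Lemma 2. This is why the error constant in a) does not deteriorate as $\beta\to0$.

Let $\mathsf d_n$, $\mathsf e_n$ and $\mathsf g_n$ be the infima of $\mathsf d(U_n)$, $\mathsf e(V_n)$ and $|G-G_{V_n}|_\infty$ over all subspaces of dimension at most $n$. Let $\mathsf m_n$ be the infimum of $|G-\hat G|_\infty$ over all stable models of order at most $n$. The *rate* of a bounded sequence $(x_n)$ is $\sup\{\alpha\ge0:x_n=O(n^{-\alpha})\}$.

**Corollary 17.** *Assume (A1) and (A2), and fix $\beta\in(0,1]$. Then $(\mathsf d_n)$, $(\mathsf e_n)$, $(\mathsf g_n)$, $(\mathsf m_n)$ and $(\mathsf s_n)$ have the same rate.*

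*Proof.* We have $\mathsf s_n\le\mathsf m_n\le\mathsf g_n$ and $\mathsf d_n\le\mathsf e_n\le\mathsf g_n/\beta$. By (23), $\mathsf s_n\le2\beta\mathsf d_n$ whenever $\mathsf d_n<1/2$. If $\mathsf s_n=O(n^{-\alpha})$ with $\alpha>0$, then Theorem 15 b) gives $\mathsf g_n=O(n^{-\alpha'})$ for every $\alpha'<\alpha$. $\square$

**Remark 18.** The spaces in Theorem 16 do not depend on $T$ or $y_d$. By Lemma 2, they give the same bound on $|\bar u-\bar u^r|$ under any closed convex control constraint that admits $u=0$. In that case $\bar u^r$ is the solution of the solely state-reduced problem, and it need not take values in $U_r$. The constants in b) do not depend on $\dim V$, so they are uniform over conforming discretizations of a given problem.

## 6 Conclusion

For coercive, time-invariant parabolic problems, the best Galerkin ROMs converge at the same algebraic rate as the best stable linear models. Their induced control spaces converge at the same rate as the best control spaces. If the state space is infinite-dimensional and the control operator is compact, the loss is a fixed factor in the error and a polylogarithmic factor in the dimension.

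Several questions remain open. Theorems 6 and 9 leave a gap of one logarithm, and we do not expect the exponents in Theorem 15 to be sharp. We do not know whether the loss $\varepsilon^{-\theta}$ is necessary without (A3). Our comparison is in the worst case over horizons and targets, and it does not cover time-varying $A$. Finally, the construction uses a full-order storage operator. It would be useful to obtain comparable spaces from snapshots, for instance within the adaptive POD algorithm of [1].

## Appendix A Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* The first inequality follows from (2). Let $\mathcal G$ and $\mathcal G_r$ be the input-output operators of the FOM and the ROM on $(0,T)$, and put $\Delta:=\mathcal G-\mathcal G_r$. By Plancherel's theorem, $|\Delta|\le|G-G_{V_r}|_\infty$. All norms of functions below are $L^2$-norms.

Let $v:=\bar u-\bar u^r$ and $w:=\mathcal G\bar u-y_d$. Adding the two variational inequalities gives

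$$N^2:=\beta|v|^2+|\mathcal G_rv|^2\le-\langle w,\Delta v\rangle-\langle\Delta\bar u,\mathcal G_rv\rangle\le\beta^{-1/2}|\Delta|\big(|w|^2+\beta|\bar u|^2\big)^{1/2}N.$$

Since $u=0$ is admissible, $|w|^2+\beta|\bar u|^2\le|y_d|^2$. Hence $|v|\le\beta^{-1/2}N\le\beta^{-1}|\Delta||y_d|$. $\square$

*Proof of Lemma 4.* Consider the stable system

$$\dot x=Bu-Ax,\qquad\dot z=\hat Bu-\hat Az$$

on $(0,\infty)$, with initial value $\xi\in Z\times\mathbb R^n$. Write its output $Cx-\hat Cz$ as $\mathcal O\xi+\mathcal Tu$, where $|\mathcal T|\le\gamma$. For $\gamma_0^2:=\frac98\gamma^2$, the available storage is

$$\Sigma_0(\xi):=\sup_{u\in L^2(0,\infty;U)}\big(|\mathcal O\xi+\mathcal Tu|^2-\gamma_0^2|u|^2\big)=\big\langle(I-\gamma_0^{-2}\mathcal T\mathcal T^*)^{-1}\mathcal O\xi,\mathcal O\xi\big\rangle.$$

This is a quadratic form with $0\le\Sigma_0(\xi)\le9|\mathcal O\xi|^2$. For $\xi=(x,0)$, the energy estimate gives $|\mathcal O\xi|^2\le\frac12|x|^2$.

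Concatenating inputs shows that, along every trajectory,

$$\Sigma_0(\xi(t))+\int_0^t\big(|Cx-\hat Cz|^2-\gamma_0^2|u|^2\big)\,\mathrm d\tau\le\Sigma_0(\xi(0)).$$

Moreover, $\frac{\mathrm d}{\mathrm dt}|x|^2\le2|u||x|_V-2|x|_V^2\le|u|^2$. Set $\Sigma(x,z):=\Sigma_0(x,z)+\frac18\gamma^2|x|^2$. Then $\gamma^2/8\le X\le5$. Differentiating at $t=0$, for an input that is constant near $t=0$, gives (8) for real $x,z,u$. Adding the inequalities for the real and imaginary parts gives the complex case. $\square$
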